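\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{SOL}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}

\title{Solvability of polynomial variational inequalities with a typical leading term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study polynomial variational inequalities of a fixed degree $d\geq 2$ in $n$ variables. The leading term is Gaussian, while the lower-order terms are arbitrary and may depend on it. The constraints are conic, well conditioned, and involve at most $n/\log^2 n$ linear forms. First, we prove that, with probability tending to one, the problem is solvable for all lower-order terms simultaneously. This includes cases where the topological degree is always zero. Second, we show that each of these problems has at least $d^{\,n/2-o(n)}$ solutions unless its map is a translate of the leading term, and that this exponent is sharp. Third, both conclusions persist under perturbations with a small derivative of order $d$, and the solution map is continuous at the leading term.
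\end{abstract}

\section{Introduction}

Much of the theory of polynomial variational inequalities asks what the leading term of the map determines on its own. Hieu \cite{Hieu} showed that the $R_0$-property of this term makes the solution map locally bounded and upper semicontinuous, and that the property is generic under a constraint qualification. The $R_0$-property does not produce a solution, however.

The known existence theorems add a sign condition or a topological condition, such as copositivity or a nonzero degree \cite{Gowda,GoSo,Hieu,PN}. In particular, Gowda \cite[Theorem 3.2]{Gowda} proved that an $R_0$-tensor of nonzero degree has the \emph{strong $Q$-property}: the solution set is nonempty and compact for every choice of the lower-order terms. Conditions of this kind do not decide what happens for a typical leading term. On $\R^n$ with $n$ odd, for instance, the topological degree of every even map is zero. There are $Q$-matrices of degree zero \cite[Chapter 6]{CPS}, but already with one sign constraint a Gaussian matrix fails to give solvability for all constant terms with probability $1/2$. In another direction, a Gaussian system of $n$ equations of degree $d$ has $d^{n/2}$ real solutions on average \cite{ShSm}, and Subag \cite{Subag} proved that the number of solutions concentrates as $n\to\infty$. Those results concern random lower-order terms and give no information on the worst ones.

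We prove that, for $d\geq2$ and large $n$, nearly all leading terms have the strong $Q$-property, together with a sharp lower bound on the number of solutions. To describe the polyhedral case, fix a matrix $A$ with $k\leq n/\log^2n$ independent rows and polynomially bounded condition number, and let $H$ be a Gaussian homogeneous map of degree $d$. The following statements hold with probability $1-o(1)$. First, the variational inequality on $\{x:Ax\geq b\}$ has a solution for \emph{every} $b$ and \emph{every} polynomial map $P$ with leading term $H$. Second, it has at least
$$n^{-C(k+1)}\,d^{\,n/2}$$
solutions, unless $P(x)=H(x-a)$ with $Aa=b$. So no other choice of lower-order terms brings the number of solutions much below the square root of the B\'ezout number. Third, a similar alternative holds for all $C^d$ maps whose derivative of order $d$ stays within $n^{-C}$ of that of $H$. To our knowledge these statements are new even for $n$ quadratic equations in $n$ unknowns. We do not treat the full orthant, where $k=n$.

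The proof uses unit vectors $z$ at which $H$ almost vanishes. At such a vector $DH(z)$ has an approximate left null vector $\omega$. Far out along the ray through $z$, the problem reduces to one scalar equation, whose solvability depends on the sign of $\langle\omega,(P-H)(tz)\rangle$. The main step shows that these pairs $(z,\omega)$ detect all lower-order terms except infinitesimal translations. This resembles the absence of deformations of negative weight for certain cones, studied by Pinkham \cite{Pink}. Second moments and Wiener chaos expansions have been used for random polynomial systems in \cite{AADL,Subag}. We apply them to a random operator, whose norm we control by the iterated Khintchine inequality \cite{BLNH,HP}.

Section \ref{sec:pre} fixes the notation and recalls some tools. Section \ref{sec:null} studies the almost null directions. The main theorem is proved in Section \ref{sec:exist}. Section \ref{sec:cont} deals with the continuity of the solution map and with sharpness.

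\section{Preliminaries}\label{sec:pre}

We fix an integer $d\geq2$ and a number $s\geq1$. The dimension $n$ is large, $0\leq k\leq n/\log^2n$, and $m=n-k$. We identify $\R^m$ with $\R^m\times\{0\}\subset\R^n$. The Euclidean norm is $|\cdot|$, and $\pi_X$ is the orthogonal projection onto a subspace $X$.

\subsection{Variational inequalities and admissible cones}

For a closed convex set $K\subset\R^n$ and a continuous map $F:\R^n\to\R^n$, the solution set of $\VI(K,F)$ is
$$\Sol(K,F)=\{x\in K:\langle F(x),y-x\rangle\geq0\ \text{for all } y\in K\}.$$
If $K$ is a cone with dual cone $K^*$, this set is described by $x\in K$, $F(x)\in K^*$ and $\langle F(x),x\rangle=0$.

Let $\Po_d$ be the space of polynomial maps $\R^n\to\R^n$ of degree at most $d$, and let $P^\infty$ be the leading term of $P$. For a cone $K$, one calls $(K,P)$ an \emph{$R_0$-pair} if $\Sol(K,P^\infty)=\{0\}$.

\begin{theorem}\label{thm:hieu}{\rm(\cite[Section 3]{Hieu})}
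Let $(K,P)$ be an $R_0$-pair with $\deg P=d$ and $\Sol(K,P)\neq\emptyset$. Then $\Sol(K,\cdot):\Po_d\rightrightarrows\R^n$ is locally bounded and upper semicontinuous at $P$.
\end{theorem}

\begin{definition}
A cone $K=\R^m\times K_0$ is \emph{admissible} if $K_0\subset\R^k$ is a closed convex cone and each of $K_0$ and $K_0^*$ contains a ball of radius $n^{-s}$ centered at a unit vector. For $k=0$, the cone $\R^n$ is admissible.
\end{definition}

For example, $K_0$ may be any product of orthants, second-order cones and semidefinite cones.

\subsection{Polynomial maps and Gaussian leading terms}

Let $\Hd_j$ be the space of homogeneous maps of degree $j$. We use the orthogonally invariant inner product in which the maps $x^\alpha e_i$ are orthogonal and $\|x^\alpha e_i\|^2=\alpha!/j!$. The space $\Po_d$ is the orthogonal sum of $\Hd_0,\dots,\Hd_d$. For $G\in\Hd_j$,
\begin{equation}\label{repr}
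\big\langle G,\langle z,\cdot\rangle^jb\big\rangle=\langle G(z),b\rangle,\qquad \sum_{i=1}^n\|\partial_iG\|^2=j^2\|G\|^2 .
\end{equation}
For a $C^d$ map $F$, let $F_j(a)\in\Hd_j$ be the Taylor term $x\mapsto D^jF(a)[x,\dots,x]/j!$. We also use the differential operator
$$\Gamma=\partial_1\partial_2\cdots\partial_{d-1}.$$
For $Q\in\Po_{d-1}$, the vector $\Gamma Q$ is the coefficient of $x_1\cdots x_{d-1}$.

\emph{From now on, $H$ is a standard Gaussian vector in $\Hd_d$.} Equivalently, $H(x)=\mathcal Ax^d$ for a tensor $\mathcal A$ of order $d+1$ with independent standard normal entries.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly in $k$ and in all deterministic subspaces, vectors and cones involved. By Markov's inequality, a nonnegative random variable is w.h.p.\ at most $n$ times its mean. We use this without further comment.

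The proofs involve a large constant $M$, which is chosen last, and the numbers
\begin{equation}\label{par}
\delta=n^{-M},\quad \kappa=\delta^{3/4},\quad\beta=\delta^{2/3},\quad \eta=\delta^{1/(10d)},\quad\rho=1-\delta^2 .
\end{equation}
The letter $C$ denotes positive constants which do not depend on $n$, $k$ or $M$. We write $a\lesssim b$ if $a\leq n^Cb$, and $a=\widetilde O(b)$ if $|a|\lesssim b$. All estimates are for $n$ large in terms of $M$ and the other constants.

In this notation, $\|H\|\lesssim1$ w.h.p. Interpolation along lines and polarization give
\begin{equation}\label{equiv}
\|Q\|\lesssim\sup_{x\in B}|Q(x)|\qquad(Q\in\Po_d)
\end{equation}
for each ball $B\subset\{|x|\leq2\}$ of radius at least $n^{-s}/2$. The same is true for polynomials in fewer variables.

\subsection{Three inequalities}

\begin{lemma}\label{lem:small}
Let a square matrix of size at most $n$ have independent centered Gaussian entries of variance at least one. Then its least singular value is at most $t$ with probability at most $n^{3/2}t$.
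\end{lemma}
\begin{proof}
On this event some column lies within $\sqrt n\,t$ of the span of the others. For a given column, this has probability at most $\sqrt n\,t$. \qed
\end{proof}

\begin{lemma}\label{lem:remez}{\rm(\cite{BG})}
Let $B\subset\R^k$ be a convex body and let $Z\subset B$ have at least half of its measure. Then $\sup_B|f|\leq(8k)^d\sup_Z|f|$ for every polynomial $f$ of degree at most $d$.
\end{lemma}

Let $g_1,\dots,g_N$ be independent standard normal variables, and let $\wick{\,\cdot\,}$ denote the Wick product \cite{Janson}. Consider
$$Y=\sum_{i_1,\dots,i_j}Z_{i_1\dots i_j}\,\wick{g_{i_1}\cdots g_{i_j}},$$
where the $N'\times N'$ matrices $Z_{i_1\dots i_j}$ do not change when their indices are permuted. For $0\leq a\leq j$, the \emph{flattening} $Z^{[a]}$ is the block matrix with blocks $Z_{i_1\dots i_j}$, block rows $(i_1,\dots,i_a)$ and block columns $(i_{a+1},\dots,i_j)$. Its Hilbert--Schmidt norm satisfies $j!\,\|Z^{[a]}\|_{\HS}^2=\Ex\|Y\|_{\HS}^2$.

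\begin{lemma}\label{lem:chaos}
In the operator norm, $\Ex\|Y\|\leq C_j\log^{j/2}(N+N')\max_a\|Z^{[a]}\|$.
\end{lemma}
\begin{proof}
Let $g^1,\dots,g^j$ be independent copies of $g$. For $Y'=\sum Z_{i_1\dots i_j}g^1_{i_1}\cdots g^j_{i_j}$, the stated bound is \cite[Theorem 2.4]{BLNH}, which goes back to \cite{HP}. Taking $g=j^{-1/2}(g^1+\dots+g^j)$, we have $\Ex[Y'\mid g]=j^{-j/2}Y$. Jensen's inequality finishes the proof. \qed
\end{proof}

\section{Almost null directions of the leading term}\label{sec:null}

In this section we fix subspaces $L\subset X\subset\R^n$ with $\dim L=m$ and $e_1,\dots,e_{d-1}\in L$. We put $p=\dim X$. Later $X$ will be the span of a face of $K$, and we shall look for solutions near $L$.

\subsection{A random measure}

Let $\Theta$ be the set of pairs $\theta=(z,\omega)$ of unit vectors $z\in L$ and $\omega\in X$, with the uniform probability measure $\sigma$. For a map $G$, put
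$$\widehat G(\theta)=\langle\omega,G(z)\rangle .$$
The group $\Oo=O(L)\times O(X)$ acts on $\Theta$. It acts isometrically on $\Hd_j$, the first factor on the source and the second on the target.

Let $E_\theta\subset\Hd_d$ consist of the maps
\begin{equation}\label{Etheta}
x\mapsto\langle z,x\rangle^d\,b+\sqrt d\,\langle z,x\rangle^{d-1}\langle v,x\rangle\,\omega,\qquad b\in\R^n,\ v\in X\cap z^\perp .
\end{equation}
This parametrization by $(b,v)$ is an isometry. The orthogonal projection $\Pi_\theta$ onto $E_\theta$ satisfies
\begin{equation}\label{Pi}
\begin{aligned}
\|\Pi_\theta G\|^2&=|G(z)|^2+\tfrac1d\,|\pi_{X\cap z^\perp}DG(z)^T\omega|^2\\
&=|G(z)|^2+\tfrac1d\sum_v\widehat{\partial_vG}(\theta)^2-d\,\widehat G(\theta)^2 .
\end{aligned}
\end{equation}
Here and below, $\sum_v$ runs over an orthonormal basis of $X$. Define
$$w_\theta(H)=\delta^{-(n+p-1)}\exp\Big(-\frac{\rho\,\|\Pi_\theta H\|^2}{2\delta^2}\Big),\qquad d\mu(\theta)=w_\theta(H)\,d\sigma(\theta).$$
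So $\mu$ favors the pairs for which $H(z)$ and $\pi_XDH(z)^T\omega$ are small.

The function $w_\theta$ is the density of $N(0,I-\rho\Pi_\theta)$ with respect to the law of $H$. Hence $\Ex w_\theta=1$, and Gaussian integration gives
\begin{equation}\label{Delta}
\Delta:=\Ex[w_\theta w_{\theta'}]=\det(I-\rho^2\Pi_\theta\Pi_{\theta'})^{-1/2}=\prod_i(1-\rho^2c_i^2)^{-1/2},
\end{equation}
where the $c_i$ are the cosines of the principal angles between $E_\theta$ and $E_{\theta'}$. We write
$$q=\langle z,z'\rangle,\quad r=\langle\omega,\omega'\rangle,\quad h=\sqrt{q^2+r^2},\quad\gamma=\sum_ic_i^2 .$$
Double integrals are taken with respect to $\sigma\otimes\sigma$, and $f(q,r)$ is the density of $(q,r)$ under this measure.

\begin{lemma}\label{lem:overlap}
The following assertions hold.
\begin{description}
\item[\rm(a)] The $c_i$ are $|q|^d$ repeated $n-2$ times, $|q|^{d-1}|r|$ repeated $p-2$ times, and three numbers bounded by $Ch^{d-1}$. In particular, $\gamma\leq Cn^{1-d}(1+nh^2)^d$, and there is $h_0=h_0(d)>0$ such that all $c_i\leq1/2$ when $h\leq h_0$.
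\item[\rm(b)] $\Delta f\leq Cn\,e^{-nh^2/10}$. Thus $\iint(1+nh^2)^j\Delta\leq C_j$ for each $j$.
\item[\rm(c)] $\iint_{q\geq1-1/n}\Delta\lesssim\delta^{-2k-5}d^{-m/2}$.
\end{description}
\end{lemma}
\begin{proof}
(a) Choose planes $\Sigma_1,\Sigma_2\subset X$ through the origin with $z,z'\in\Sigma_1$ and $\omega,\omega'\in\Sigma_2$. Split each of $E_\theta$ and $E_{\theta'}$ into three parts, given in \eqref{Etheta} by
$$\{b\perp\Sigma_2,\ v=0\},\qquad\{b=0,\ v\perp\Sigma_1\},\qquad\{b\in\Sigma_2,\ v\in\Sigma_1\}.$$
Parts of different types are orthogonal. Indeed, the first type takes values in $\Sigma_2^\perp$ and the others in $\Sigma_2$. The second type is odd, and the third is even, under the reflection of the source in $\Sigma_1$.

By \eqref{repr}, the inner product of the elements $(b,v)\in E_\theta$ and $(b',v')\in E_{\theta'}$ is
\begin{multline*}
q^d\langle b,b'\rangle+\sqrt d\,q^{d-1}\big(\langle b,\omega'\rangle\langle z,v'\rangle+\langle b',\omega\rangle\langle z',v\rangle\big)\\
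+rq^{d-1}\langle v,v'\rangle+(d-1)rq^{d-2}\langle v,z'\rangle\langle z,v'\rangle .
\end{multline*}
On the first two parts this equals $q^d\langle b,b'\rangle$ and $rq^{d-1}\langle v,v'\rangle$. On unit vectors of the third part, which has dimension three, its absolute value is at most $Ch^{d-1}$.

(b) We have $f\leq n[(1-q^2)(1-r^2)]^{(m-3)/2}$. Therefore
$$\Delta f\leq n\,\Delta'\,\Psi^{(m-3)/2},\qquad\Psi=\frac{1-q^2}{1-q^{2d}}\cdot\frac{1-r^2}{1-q^{2d-2}r^2},$$
where $\Delta'$ is the product of the at most $2k+5$ remaining factors in \eqref{Delta}. Moreover,
$$\Psi\leq\frac{1-r^2(1-q^2)}{1+q^2}\leq e^{-q^2/2-r^2(1-q^2)}\leq e^{-h^2/4}.$$
If $h\leq h_0$, then $\Delta'\leq Ce^{(2k+2)h^2}$. In all cases $\Delta'\leq\delta^{-2k-5}=e^{o(n)}$, because $k\leq n/\log^2n$. The first bound gives (b) for $h\leq h_0$, and the second gives it for $h>h_0$.

(c) For $q\geq1-1/n$, we have $\Psi\leq1/(dq^{2d-2})$, so $\Psi^{(m-3)/2}\leq Cd^{-m/2}$. Now use $\Delta'\leq\delta^{-2k-5}$ again. \qed
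\end{proof}

\subsection{A sampling inequality}

Let $V=\{\widehat Q:Q\in\Po_{d-1}\}$, with the norm $\|\cdot\|_2$ of $L^2(\sigma)$. We have $V=V_0\oplus\dots\oplus V_{d-1}$, where $V_l$ is spanned by the products of a spherical harmonic of degree $l$ in $z$ and a linear form in $\omega$. The $V_l$ are pairwise non-isomorphic irreducible $\Oo$-modules, and $n^{l+1}/C\leq\dim V_l\leq n^{l+1}$.

The projection $\Pp_l$ onto $V_l$ has the kernel
$$\Kk_l(\theta,\theta')=(\dim V_l)\,r\;\Ex\big(q+\mathrm i\sqrt{1-q^2}\,\xi\big)^l,$$
where $\xi$ is a coordinate of a uniform unit vector in $\R^{m-1}$. This is Laplace's formula for the Gegenbauer polynomials. It follows that
\begin{equation}\label{kernel}
|\Kk_l|\leq C\big(n(1+nh^2)\big)^{(l+1)/2},\qquad\|\phi\|_\infty\lesssim\|\phi\|_2\quad(\phi\in V).
\end{equation}
Put $\Kk=\sum_l\Kk_l$.

Define a random symmetric operator $T$ on $V$ by $\langle T\phi,\psi\rangle=\int\phi\psi\,d\mu$. The infinitesimal translations $\tau_v=\widehat{\partial_vH}$, $v\in X$, lie almost in its kernel. The next lemma says that they are the only obstruction to invertibility.

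\begin{lemma}\label{lem:T}
In the operator norm,
$$\Ex\Big\|T-I+\frac\rho d\sum_v\tau_v\tau_v^T\Big\|\leq C\big(n^{-1/4}\log^2n+\sqrt{k/n}\big).$$
\end{lemma}
\begin{proof}
\emph{Step 1. The chaos expansion.} For $G\in\Hd_d$, we have
$$\Ex\big[w_\theta\, e^{\langle G,H\rangle-\|G\|^2/2}\big]=e^{-\rho\|\Pi_\theta G\|^2/2}.$$
Hence the Wiener chaos expansion of $w_\theta$ is
$$w_\theta=\sum_{j\geq0}w^{(j)}_\theta,\qquad w^{(j)}_\theta=\frac{(-\rho/2)^j}{j!}\,\wick{\|\Pi_\theta H\|^{2j}}.$$
Accordingly, $T=I+T_1+T_2+\cdots$. Formula \eqref{Delta} holds for every $\rho\in(0,1)$. Comparing powers of $\rho$ gives $\Ex[w^{(j)}_\theta w^{(j)}_{\theta'}]=\rho^{2j}\Delta_j$, where
$$\Delta_j=\sum_{|\alpha|=j}\prod_i\binom{2\alpha_i}{\alpha_i}4^{-\alpha_i}c_i^{2\alpha_i}.$$
Since $\binom{2a}{a}4^{-a}$ decreases in $a$, we have $\Delta_{j+1}\leq\gamma\Delta_j$. Thus $\sum_{i\geq j}\rho^{2i}\Delta_i\leq\gamma^j\Delta$. By \eqref{kernel} and Lemma \ref{lem:overlap}, for $j=1,2,3$,
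\begin{equation}\label{blocks}
\sum_{i\geq j}\Ex\|\Pp_lT_i\Pp_{l'}\|_{\HS}^2\leq\iint|\Kk_l\Kk_{l'}|\,\gamma^j\Delta\leq Cn^{1+(l+l')/2-j(d-1)}.
\end{equation}
In particular, $\Ex\|\sum_{i\geq3}T_i\|^2_{\HS}\leq Cn^{3-2d}\leq C/n$.

\emph{Step 2. The term $T_2$.} For $j=2$, the right side of \eqref{blocks} is at most $Cn^{-1/2}$ unless $l=l'=d-1$. It remains to bound $Y=\Pp_{d-1}T_2\Pp_{d-1}$, for which $\Ex\|Y\|_{\HS}^2\leq C$.

Let $\Hd^0\subset\Hd_d$ consist of the maps with values in $X$ which depend only on $\pi_Lx$. Let $H^0$ be the projection of $H$ onto $\Hd^0$, and put $Y^0=\Ex[Y\mid H^0]$.

The space $E_\theta$ is the sum of $E_\theta\cap\Hd^0$ and of a $k$-dimensional space orthogonal to $\Hd^0$, given by $b\perp X$ and $v\perp L$. The $k$ cosines coming from the latter space are at most $h^d$. The function $\Ex[w_\theta\mid H^0]$ is the density defined by $E_\theta\cap\Hd^0$ in place of $E_\theta$. So the covariance kernel of $w^{(2)}_\theta-\Ex[w_\theta^{(2)}\mid H^0]$ consists of those terms of $\rho^4\Delta_2$ which contain one of these $k$ cosines. It lies between $0$ and $\gamma kh^{2d}$. Consequently,
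$$\Ex\|Y-Y^0\|_{\HS}^2\leq\iint\Kk_{d-1}^2\,\gamma kh^{2d}\leq Ckn^{1-d}\leq Ck/n .$$

Now $Y^0$ is a matrix chaos of order four in $H^0$. Its flattenings are $\Oo$-equivariant maps between spaces $V_{d-1}\otimes(\Hd^0)^{\otimes a}$, and their Hilbert--Schmidt norms are at most $C$. The element $(-I,(-1)^dI)\in\Oo$ acts on each of these spaces as $-I$, so there is no nonzero invariant vector. Determinant characters do not occur in tensor powers of order less than $m$. All other nontrivial irreducible representations of $\Oo$ have dimension at least $m$.

Hence each nonzero singular value of a flattening has multiplicity at least $m$, and is at most $Cn^{-1/2}$. Lemma \ref{lem:chaos} gives $\Ex\|Y^0\|\leq Cn^{-1/2}\log^2n$.

\emph{Step 3. The main part of $T_1$.} Write $H=\sum g_iG_i$ in an orthonormal basis of $\Hd_d$. Then
$$T_1=-\frac\rho2\sum_{i,j}B_{ij}\,\wick{g_ig_j},\qquad\langle B_{ij}\phi,\psi\rangle=\int\phi\psi\,\langle\Pi_\theta G_i,G_j\rangle\,d\sigma .$$
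The three terms in the second line of \eqref{Pi} split the operator $B=(B_{ij})$ on $V\otimes\Hd_d$ as $B'+B''-B'''$. We have
$$\|B'\|_{\HS}^2=n\iint\Kk^2q^{2d}\leq Cn,\qquad\|B'''\|_{\HS}^2=d^2\iint\Kk^2q^{2d}r^2\leq C/n .$$
The operator $B'$ acts as the identity on the tensor factor $X$ of $V$ and on the target factor $\R^n$ of $\Hd_d$. Its eigenvalues therefore have multiplicity at least $pn$. Thus $\|B'\|+\|B'''\|\leq Cn^{-1/2}$.

To treat $B''$, consider the multiplication map
$$U:V\otimes\Hd_{d-1}\to L^2(\sigma),\qquad U(\phi\otimes G)=\phi\,\widehat G .$$
We have $B''=\frac1d\sum_v(I\otimes\partial_v)^TU^TU(I\otimes\partial_v)$. The operator $UU^T$ has the invariant kernel $\Kk q^{d-1}r$, so $\|UU^T\|_{\HS}\leq C$. Let $U_0$ be $U$ followed by subtraction of the mean. By the decomposition into spherical harmonics, a nonzero invariant space of functions with mean zero on $\Theta$ has dimension at least $m$. Hence $\|U_0\|^2\leq Cn^{-1/2}$.

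By \eqref{repr}, the contribution of $U_0^TU_0$ to $B''$ has norm at most $d\|U_0\|^2$. The means contribute the block operator $R=(R_{ij})$, where
$$R_{ij}=\sum_v(W_vG_i)(W_vG_j)^T,\qquad W_v:\Hd_d\to V,\quad W_vG=d^{-1/2}\,\widehat{\partial_vG}.$$
We have shown that $\|B-R\|\leq Cn^{-1/2}$.

Put $S=\sum_vW_vW_v^T$ and $Z_{ij}=B_{ij}-R_{ij}-R_{ji}$. Then
\begin{equation}\label{T1}
T_1=-\frac\rho d\sum_v\tau_v\tau_v^T+\rho S-\frac\rho2\sum_{i,j}Z_{ij}\,\wick{g_ig_j}.
\end{equation}

\emph{Step 4. The remainder in \eqref{T1}.} The operator $S$ has the invariant kernel $(p+d-1)q^{d-1}r$, so $\|S\|_{\HS}\leq C$. Its eigenvalues have multiplicity at least $p$, and thus $\|S\|\leq Cn^{-1/2}$.

Regard $\Phi\in V\otimes\Hd_d$ as a linear map $\Hd_d\to V$. The symmetric block operator $(R_{ji})$ sends $\Phi$ to $\sum_vW_v\Phi^TW_v$, and
$$\Big|\sum_v\tr\big((\Phi^TW_v)^2\big)\Big|\leq\sum_v\|\Phi^TW_v\|_{\HS}^2\leq\|S\|\,\|\Phi\|_{\HS}^2 .$$
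Therefore $\|Z^{[1]}\|\leq\|B-R\|+\|S\|\leq Cn^{-1/2}$.

The flattenings $Z^{[0]}$ and $Z^{[2]}$ are transposes of each other, and their squared norm is the maximum of $\sum_{i,j}\|Z_{ij}\phi\|_2^2$ over unit vectors $\phi\in V$. The operator $\sum B_{ij}^2$ commutes with $\Oo$, so it is a scalar on each $V_l$. By \eqref{blocks}, this scalar is at most
$$C\,\Ex\|\Pp_lT_1\|_{\HS}^2/\dim V_l\leq Cn^{-(l+d-1)/2}\leq Cn^{-1/2}.$$
Further, $W_v$ is linear in $v$ and $\|W_v\|_{\HS}^2\leq d|v|^2$. Hence
$$\sum_{i,j}\|R_{ij}\phi\|_2^2=\sum_j\Big\|\sum_v\langle W_vG_j,\phi\rangle W_v\Big\|_{\HS}^2\leq d\,\langle S\phi,\phi\rangle\leq Cn^{-1/2}.$$
So all flattenings of $Z$ have norm at most $Cn^{-1/4}$. By Lemma \ref{lem:chaos}, the last term of \eqref{T1} has expected norm at most $Cn^{-1/4}\log n$. Together with Steps 1 and 2, this proves the lemma. \qed
\end{proof}

\begin{proposition}\label{prop:sample}
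If $M$ is large, then w.h.p.
$$\int\widehat Q^{\,2}\,d\mu\gtrsim\|\widehat Q\|_2^2\qquad\text{for every } Q\in\Po_{d-1}\text{ with }\pi_X\Gamma Q=0 .$$
\end{proposition}
\begin{proof}
W.h.p.\ we have $\|H\|\lesssim1$ and the following three facts.
\begin{description}
\item[\rm(i)] If $\phi\in V$ is orthogonal to all $\tau_v$, then $\int\phi^2d\mu\geq\frac12\|\phi\|_2^2$. This follows from Lemma \ref{lem:T}.
\item[\rm(ii)] $\int\tau_v^2\,d\mu\lesssim\delta^2|v|^2$ for all $v\in X$. Indeed, $|\tau_v(\theta)|\leq d|v|\,\|\Pi_\theta H\|$ and $\Ex\int\|\Pi_\theta H\|^2d\mu\leq2n\delta^2$.
\item[\rm(iii)] $|\pi_X\Gamma\partial_vH|\geq n^{-2}|v|$ for all $v\in X$. Indeed, in an orthonormal basis of $X$ which begins with $e_1,\dots,e_{d-1}$, the entries of this linear map come from distinct coefficients of $H$. So Lemma \ref{lem:small} applies.
\end{description}
For $G\in\Po_{d-1}$, the vector $\Gamma G$ is a fixed linear combination of the values of $G$ at the points $(\pm e_1\pm\dots\pm e_{d-1})/\sqrt{d-1}$. Hence $|\pi_X\Gamma G|\lesssim\|\widehat G\|_2$ by \eqref{kernel}.

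Write $\widehat Q=\phi+\tau_v$, with $\phi$ as in (i). Taking $G=Q-\partial_vH$ and using (iii), we obtain $|v|\lesssim\|\phi\|_2$. It follows that $\|\widehat Q\|_2\lesssim\|\phi\|_2$. By (i) and (ii),
$$\|\widehat Q\|_{L^2(\mu)}\geq\big(2^{-1/2}-\widetilde O(\delta)\big)\|\phi\|_2\gtrsim\|\widehat Q\|_2,$$
as claimed. \qed
\end{proof}

\subsection{Solutions near almost null directions}

We now turn the sampling inequality into solutions. The vectors $e$ and $\nu$ below will be used to satisfy the constraints.

\begin{proposition}\label{prop:tubes}
Fix $s'>0$, a unit vector $e\in L$, and $\nu\in X^\perp$ with $|\nu|\leq1$. If $M$ is large, then w.h.p.\ the following holds, with constants that may depend on $s'$. Suppose that $Q\in\Po_{d-1}$ and a continuous map $F$ satisfy
\begin{equation}\label{hyp}
\begin{gathered}
\pi_X\Gamma Q=0,\qquad\|Q\|\leq n^{s'}\kappa,\qquad\|\pi_XQ|_L\|\geq n^{-s'}\kappa,\\
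|F(x)-H(x)-Q(x)|\leq\delta^2|x|^d\quad(x\in\R^n).
\end{gathered}
\end{equation}
Then $\pi_XF$ has $N\gtrsim\delta^{2k+5}d^{m/2}$ distinct zeros $x\in X$ of the form $x=t(z+u)$, where
$$t\geq1,\quad z\in L,\quad|z|=1,\quad\langle e,z\rangle\geq\eta,\quad|u|\leq\beta,\quad|t^{-d}F(x)-\eta\nu|\lesssim\beta .$$
\end{proposition}
\begin{proof}
\emph{Step 1. A shifted measure.} Put
$$b_\theta=\langle z,\cdot\rangle^d(n^2\delta\,\omega+\eta\nu)\in E_\theta,\qquad d\widetilde\mu=w_\theta(H-b_\theta)\,d\sigma .$$
Note that $\|b_\theta\|\leq2\eta$. Let $\Sigma$ be the covariance of $(\Pi_\theta H,\Pi_{\theta'}H)$. As a function of $(b,b')\in E_\theta\times E_{\theta'}$, the expectation $\Ex[w_\theta(H-b)w_{\theta'}(H-b')]$ is a multiple of the density of $N(0,\Sigma+\delta^2\rho^{-1}I)$. Its value at the origin is $\Delta$, so it never exceeds $\Delta$. For $h\leq h_0$ we have $\Sigma\succeq I/2$, so it is at least $\Delta(1-\|b\|^2-\|b'\|^2)$.

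By Lemma \ref{lem:overlap}(b), the region $h>h_0$ contributes an exponentially small amount to $\iint\Delta$. Hence every bounded deterministic function $\psi$ satisfies
$$\Ex\Big(\int\psi\,d\widetilde\mu-\int\psi\,d\mu\Big)^2\leq C\eta^2\|\psi\|_\infty^2 .$$
Let $\Theta_+=\{\theta:\langle e,z\rangle>0\}$. Apply this estimate to the elements of an orthonormal basis of $V$ and to their pairwise products, each multiplied by the indicator of $\Theta_+$, and sum. W.h.p.\ we obtain
\begin{equation}\label{transfer}
\Big|\int_{\Theta_+}\phi^i\,d\widetilde\mu-\int_{\Theta_+}\phi^i\,d\mu\Big|\lesssim\eta\,\|\phi\|_2^i\qquad(\phi\in V,\ i=1,2).
\end{equation}

Let $J_\theta:X\cap z^\perp\to X\cap\omega^\perp$ be the compression of $DH(z)$. Let $\Gg\subset\Theta_+$ be the set where
$$\|\Pi_\theta H-b_\theta\|\leq n\delta,\qquad\|J_\theta^{-1}\|\leq\eta^{-1},\qquad\langle e,z\rangle\geq\eta .$$
The weight $w_\theta(H-b_\theta)$ has mean at most one. Under the law of $H$ reweighted by it, $\Pi_\theta H$ has distribution $N(\rho b_\theta,\delta^2I)$, and $J_\theta$ has independent $N(0,d)$ entries. Using Lemmas \ref{lem:small} and \ref{lem:overlap}(c), we get w.h.p.
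\begin{equation}\label{masses}
\begin{gathered}
\widetilde\mu(\Theta)\lesssim1,\qquad\widetilde\mu(\Theta_+\setminus\Gg)\lesssim\eta,\\
(\widetilde\mu\otimes\widetilde\mu)\{q\geq1-1/n\}\lesssim\delta^{-2k-5}d^{-m/2}.
\end{gathered}
\end{equation}
Fix $H$ with $\|H\|\lesssim1$ for which \eqref{transfer}, \eqref{masses} and the conclusion of Proposition \ref{prop:sample} hold. The rest of the argument is deterministic.

\emph{Step 2. Many directions with the right sign.} Let $Q$ satisfy \eqref{hyp}, and let $Q_j$ be its homogeneous parts. Each satisfies $\pi_X\Gamma Q_j=0$, and $\max_j\|\widehat Q_j\|_2\gtrsim\kappa$ by \eqref{equiv} and \eqref{kernel}. Both $\mu$ and $\widehat Q_j^{\,2}$ are invariant under $z\mapsto-z$. Hence Proposition \ref{prop:sample} gives $\max_j\int_{\Theta_+}\widehat Q_j^{\,2}\,d\mu\gtrsim\kappa^2$.

By Lagrange interpolation in $t$, there is $t_0\in[1,2]$ such that the function
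$$\phi(\theta)=\kappa^{-1}\langle\omega,Q(t_0z)\rangle=\kappa^{-1}\sum_jt_0^j\,\widehat Q_j(\theta)$$
satisfies $\int_{\Theta_+}\phi^2d\mu\gtrsim1$. Also $\|\phi\|_\infty\lesssim1$, and $\int_{\Theta_+}\phi\,d\mu=0$ because $\mu$ is invariant under $\omega\mapsto-\omega$. For large $M$, \eqref{transfer} and \eqref{masses} yield
$$\int_{\Gg}\phi^2\,d\widetilde\mu\gtrsim1,\qquad\Big|\int_{\Gg}\phi\,d\widetilde\mu\Big|\lesssim\eta .$$
It follows that $\int_{\Gg}\max(-\phi,0)\,d\widetilde\mu\gtrsim1$. Thus, for some $C$, the set $\Gg'=\{\theta\in\Gg:\phi(\theta)\leq-n^{-C}\}$ has $\widetilde\mu(\Gg')\gtrsim1$.

Choose a maximal family $\theta_1,\dots,\theta_N\in\Gg'$ with $|z_i-z_j|>1/n$ for $i\neq j$. Then $\Gg'$ splits into $N$ sets, in each of which all pairs have $q\geq1-1/n$. By the Cauchy--Schwarz inequality,
$$\widetilde\mu(\Gg')^2\leq N\,(\widetilde\mu\otimes\widetilde\mu)\{q\geq1-1/n\}.$$
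So \eqref{masses} gives $N\gtrsim\delta^{2k+5}d^{m/2}$.

\emph{Step 3. A zero in each direction.} Let $\theta=(z,\omega)\in\Gg'$. For $t\geq1$ and $u\in X\cap z^\perp$ with $|u|\leq\beta$, put $\Phi(t,u)=t^{-d}F(t(z+u))$. The numbers $\beta^2$, $\kappa\beta$ and $\delta^2$ are at most $\delta^{4/3}$, so
$$\Phi(t,u)=H(z)+DH(z)u+t^{-d}Q(tz)+\widetilde O(\delta^{4/3}).$$
Since $\theta\in\Gg$, we have
$$|H(z)-n^2\delta\omega-\eta\nu|\leq n\delta,\qquad|\langle\omega,DH(z)u\rangle|\lesssim\delta\beta .$$
In particular, $\delta\leq\widehat H(\theta)\leq2n^2\delta$ and $|\Phi-\eta\nu|\lesssim\beta$. As $\kappa/\eta\leq\delta^{7/10}$, we also obtain
\begin{align*}
\Phi_1&:=\langle\omega,\Phi\rangle=\widehat H(\theta)+t^{-d}\langle\omega,Q(tz)\rangle+\widetilde O(\delta^{4/3}),\\
\Phi_2&:=J_\theta^{-1}\pi_{X\cap\omega^\perp}\Phi=u+\widetilde O(\delta^{7/10}).
\end{align*}

Let $M$ be large. At $t=t_0$, the middle term of $\Phi_1$ is at most $-2^{-d}n^{-C}\kappa$, so $\Phi_1<0$. At a sufficiently large $t=t_1$, we have $\Phi_1>0$. For $|u|=\beta$, we have $\langle\Phi_2,u\rangle>0$.

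Hence the linear homotopy from $(\Phi_1,\Phi_2)$ to $(t-(t_0+t_1)/2,u)$ has no zero on the boundary of the cylinder $[t_0,t_1]\times\{|u|\leq\beta\}$. So $(\Phi_1,\Phi_2)$ has a zero in this cylinder, which gives a zero $x$ of $\pi_XF$. Its direction $x/|x|$ lies within $2\beta$ of $z$. The zeros obtained from $\theta_1,\dots,\theta_N$ are therefore distinct. \qed
\end{proof}

\section{Solution existence for all lower-order terms}\label{sec:exist}

This section contains the main theorem and its polyhedral form.

\subsection{Admissible cones}

\begin{theorem}\label{thm:main}
There is a constant $C_0=C_0(d,s)$ with the following property. Let $K=\R^m\times K_0$ be an admissible cone. Then w.h.p.\ every $C^d$ map $F:\R^n\to\R^n$ with
\begin{equation}\label{close}
\sup_{a\in\R^n}\|F_d(a)-H\|\leq n^{-C_0}
\end{equation}
satisfies at least one of the following assertions:
\begin{description}
\item[\rm(a)] $F$ and its derivatives of order less than $d$ vanish at some point of $\R^m$;
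\item[\rm(b)] $\VI(K,F)$ has at least $n^{-C_0(k+1)}d^{\,n/2}$ solutions.
\end{description}
In both cases, $\Sol(K,F)\neq\emptyset$.
\end{theorem}

Condition \eqref{close} does not restrict the terms of degree less than $d$. In particular, it holds for all maps in $H+\Po_{d-1}$.

\begin{proof}
We shall find solutions either in the interior of $K$ or in its smallest face $\R^m$. The exponent $s'$ needed in \eqref{hyp} will depend only on $d$ and $s$. Then we take $M$ large, and $C_0\geq2M$, so that the left side of \eqref{close} is at most $\delta^2$.

\emph{Step 1. Two estimates for $H$.} W.h.p.\ $\|H\|\lesssim1$, and Lemma \ref{lem:small} gives
\begin{equation}\label{centers}
|\Gamma\partial_vH|\geq n^{-2}|v|\quad(v\in\R^n),\qquad|\pi_{\R^m}\Gamma\partial_vH|\geq n^{-2}|v|\quad(v\in\R^m).
\end{equation}
Put $Y_v=\pi_{\R^m}\partial_vH|_{\R^m}$. We claim that w.h.p.
\begin{equation}\label{Yv}
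|v|\lesssim\|Y_v\|\qquad(v\in\R^n).
\end{equation}
For $j>m$, the vector $d^{-1/2}Y_{e_j}$ is a standard Gaussian vector in a space of dimension at least $m^2\geq n$. It is independent of the family of the other $n-1$ vectors $Y_{e_i}$. So w.h.p.\ each $Y_{e_j}$ with $j>m$ has distance at least $n^{-2}$ from the span of the others. This gives $|v_j|\leq n^2\|Y_v\|$ for $j>m$. The first $m$ coordinates of $v$ are then bounded by the second inequality in \eqref{centers}, and \eqref{Yv} follows.

\emph{Step 2. Subspaces which enter the interior of $K$.} Suppose that $k\geq1$. Let $B$ be the ball of radius $n^{-s}/2$ concentric with the given ball in $K_0$. For $\zeta\in B$, put
$$L_\zeta=\{(x,x_m\zeta):x\in\R^m\},\qquad e_\zeta=(e_m,\zeta)/\sqrt{1+|\zeta|^2}.$$
Let $Z$ be the set of $\zeta\in B$ such that $H$ belongs to the event constructed in Proposition \ref{prop:tubes} for $X=\R^n$, $L=L_\zeta$, $e=e_\zeta$ and $\nu=0$. By Fubini's theorem, w.h.p.\ $Z$ has at least half of the measure of $B$. In that case,
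\begin{equation}\label{slices}
\|Q\|\lesssim\sup_{\zeta\in Z}\|Q|_{L_\zeta}\|\qquad(Q\in\Po_{d-1}).
\end{equation}
Indeed, denote the supremum by $\alpha$, and fix $x\in\R^m$ with $|x|\leq1$. The polynomial map $\zeta\mapsto Q(x,x_m\zeta)$ is bounded by $C\alpha$ on $Z$. By Lemma \ref{lem:remez} and \eqref{equiv}, it is $\widetilde O(\alpha)$ for $|\zeta|\leq1$. The points $(x,x_m\zeta)$ so obtained cover the ball of radius $1/4$ about $\frac34e_m$. Now \eqref{equiv} gives \eqref{slices}.

We also require the event of Proposition \ref{prop:tubes} for $X=L=\R^m$, $e=e_1$, and $\nu$ equal to the center of the given ball in $K_0^*$. For $k=0$, we require it only for $X=L=\R^n$, $e=e_1$ and $\nu=0$. We now fix $H$ with all these properties.

\emph{Step 3. Centering.} Let $F$ satisfy \eqref{close}. The derivative of $\Gamma F$ is everywhere within $C\delta^2$ of the linear map $v\mapsto\Gamma\partial_vH$. By \eqref{centers} and the contraction principle, there are $a\in\R^n$ and $a'\in\R^m$ with
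$$\Gamma F(a)=0,\qquad\pi_{\R^m}\Gamma F(a')=0 .$$
Put
$$\ell_1=\max_{j<d}\|F_j(a)\|^{1/(d-j)},\qquad\ell_2=|a-\pi_{\R^m}a| .$$
If $\ell_1=\ell_2=0$, then (a) holds, and $a$ solves $\VI(K,F)$. Otherwise we distinguish two cases, by means of a constant $C_1>0$ to be chosen in the second one.

\emph{Case 1: $\ell_1>n^{-C_1}\ell_2$.} Choose $\lambda>0$ with $\max_{j<d}\lambda^{j-d}\|F_j(a)\|=\kappa$. Then $\ell_1\leq\lambda\kappa^{1/d}$. Put
$$\widetilde F(x)=\lambda^{-d}F(a+\lambda x),\qquad Q=\sum_{j<d}\lambda^{j-d}F_j(a).$$
We have $\Gamma Q=0$ and $\kappa\leq\|Q\|\leq d\kappa$. Taylor's formula gives the last condition of \eqref{hyp} for $\widetilde F$.

If $k=0$, Proposition \ref{prop:tubes} gives $N$ zeros of $F$, and they solve $\VI(K,F)$. If $k\geq1$, then by \eqref{slices} it applies with $L=L_\zeta$ for some $\zeta\in Z$. We obtain $N$ zeros $a+\lambda t(z+u)$ of $F$. The last $k$ coordinates of such a zero, divided by $\lambda t$, form the vector
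$$\frac{\langle e_\zeta,z\rangle}{\sqrt{1+|\zeta|^2}}\,\zeta+y,\qquad|y|\leq\beta+\ell_2/\lambda\lesssim\delta^{3/(4d)}.$$
The coefficient of $\zeta$ is at least $\eta/3$, and $K_0$ contains the ball of radius $n^{-s}/2$ about $\zeta$. By \eqref{par}, this vector lies in $K_0$ when $M$ is large. Thus all $N$ zeros lie in $K$ and solve $\VI(K,F)$.

\emph{Case 2: $\ell_1\leq n^{-C_1}\ell_2$ and $\ell_2>0$.} Put $v=a'-a$. Then $|v|\geq\ell_2$. Expanding the derivatives of $F$ about $a$, we get
$$\|F_j(a')\|\lesssim|v|^{d-j}\quad(j<d),\qquad\|F_{d-1}(a')-\partial_vH\|\leq(n^{-C_1}+d\delta^2)|v| .$$
By \eqref{Yv}, we can choose $C_1$, depending only on $d$, so that $\|\pi_{\R^m}F_{d-1}(a')|_{\R^m}\|\gtrsim|v|$ for large $M$.

Let $\lambda=|v|/\kappa$. The map $\lambda^{-d}F(a'+\lambda x)$ and its Taylor polynomial of degree $d-1$ at the origin satisfy \eqref{hyp} with $X=L=\R^m$. Proposition \ref{prop:tubes} gives $N$ points $x\in\R^m$ such that $\pi_{\R^m}F(x)=0$ and a positive multiple of $F(x)$ lies within $\widetilde O(\beta/\eta)$ of $\nu$. For large $M$, this implies $F(x)\in\{0\}\times K_0^*=K^*$. Since $x\in K$ and $\langle F(x),x\rangle=0$, these points solve $\VI(K,F)$.

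In both cases $N\gtrsim\delta^{2k+5}d^{m/2}$. This gives (b) when $C_0$ is large in terms of $M$. \qed
\end{proof}

\subsection{Polyhedral constraints}

\begin{corollary}\label{cor:poly}
Let $A\in\R^{k\times n}$ have rank $k$ and condition number at most $n^{s-1}$, and put $K_b=\{x:Ax\geq b\}$. W.h.p.\ the following holds for every $b\in\R^k$ and every polynomial map $P$ of degree $d$ with $\|P^\infty-H\|\leq n^{-C_0}$. The problem $\VI(K_b,P)$ has a solution. It has at least $n^{-C_0(k+1)}d^{\,n/2}$ solutions, unless $P(x)=P^\infty(x-a)$ for some $a$ with $Aa=b$.
\end{corollary}
\begin{proof}
An orthogonal change of coordinates preserves the law of $H$, so we may assume that $A=(0\ \ A_0)$ with $A_0$ invertible. Put $K_0=A_0^{-1}\R^k_+$, so that $K_0^*=A_0^T\R^k_+$. The orthant contains a ball of radius $k^{-1/2}$ about a unit vector. Hence each of these two cones contains a ball of radius $k^{-1/2}n^{1-s}\geq n^{-s}$ about a unit vector, and $\R^m\times K_0$ is admissible.

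Every polyhedron $\{x:Ax\geq b\}$ is a translate of this cone, and translation does not change the leading term of $P$. So Theorem \ref{thm:main} applies. Its alternative (a) means that $P(x)=P^\infty(x-a)$ with $Aa=b$. \qed
\end{proof}

\begin{example}
Take $d=2$ and $k=0$. Let $A_1,\dots,A_n$ be independent $n\times n$ matrices with independent standard normal entries. W.h.p.\ the system
$$x^TA_ix+\langle b_i,x\rangle+c_i=0,\qquad i=1,\dots,n,$$
has a real solution for all $b_i\in\R^n$ and $c_i\in\R$. It has at least $n^{-C_0}2^{n/2}$ real solutions, unless one translation of $x$ removes all the $b_i$ and $c_i$.
\end{example}

\section{Continuity of the solution map and sharpness}\label{sec:cont}

We first combine Theorem \ref{thm:main} with the $R_0$-property. Then we examine the bound and the hypotheses.

\subsection{The strong $Q$-property and continuity}

\begin{theorem}\label{thm:cont}
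Let $K$ be an admissible cone. W.h.p.\ the following assertions hold:
\begin{description}
\item[\rm(a)] for every $P\in H+\Po_{d-1}$, the set $\Sol(K,P)$ is nonempty and compact;
\item[\rm(b)] the map $\Sol(K,\cdot):\Po_d\rightrightarrows\R^n$ is both upper and lower semicontinuous at $H$.
\end{description}
\end{theorem}
\begin{proof}
We first show that $(K,H)$ is almost surely an $R_0$-pair. Fix $i$, and write $H=x_i^db+H'$, where $b\in\R^n$ is standard Gaussian and independent of $H'$. Suppose that $x\in\Sol(K,H)$ and $|x_i|=1$. Then $x=\pr_K(x-H(x))$, where $\pr_K$ is the metric projection. Let $u$ be the unit vector in the direction of $x-H(x)$. We have
$$x=\frac{\pr_K(u)}{|\pr_K(u)_i|},\qquad H(x)=\frac{\pr_K(u)-u}{|\pr_K(u)_i|}.$$
Thus $\pm b=H(x)-H'(x)$ lies in the image of an open subset of the unit sphere under a locally Lipschitz map determined by $H'$. This image has measure zero in $\R^n$. Since $\Sol(K,H)$ is a cone and $i$ is arbitrary, $\Sol(K,H)=\{0\}$ almost surely.

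Theorems \ref{thm:hieu} and \ref{thm:main} now give (a) and the upper semicontinuity at $H$. The solution sets near $H$ are nonempty, and $\Sol(K,H)$ is a single point. So upper semicontinuity at $H$ implies lower semicontinuity there. \qed
\end{proof}

\subsection{Sharpness}

The exponent $n/2$ in Theorem \ref{thm:main} cannot be increased.

\begin{proposition}
Let $K=\R^m\times\R^k_+$. W.h.p.\ the least number of solutions of $\VI(K,P)$, over all $P\in H+\Po_{d-1}$ which are not translates of $H$ along $\R^m$, lies between
$$n^{-C_0(k+1)}d^{\,n/2}\quad\text{and}\quad n\,2^kd^{\,n/2}.$$
In particular, it equals $d^{\,n/2+o(n)}$.
\end{proposition}
\begin{proof}
The lower bound is Theorem \ref{thm:main}. For the upper bound, take $P=H-e_1$. By \eqref{centers}, w.h.p.\ this map is not a translate of $H$.

Each solution $x$ satisfies $x\in X$ and $\pi_XH(x)=e_1$, where $X$ is the span of one of the $2^k$ faces of $K$. Let $p=\dim X$. Then $x$ spans a common null line of $p-1$ independent Gaussian forms of degree $d$ on $X$. The expected number of such lines is $d^{(p-1)/2}$ by \cite{ShSm}, and each line contains at most two such points $x$. So the expected number of solutions is at most $2^{k+1}d^{(n-1)/2}$, and Markov's inequality gives the bound. \qed
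\end{proof}

\begin{remark}
The assumption $d\geq2$ is necessary. Let $d=1$ and $K=\R^{n-1}\times\R_+$. Eliminating the free variables leaves a one-dimensional complementarity problem. It is solvable for every constant term exactly when a Schur complement of $H$ is positive, and this has probability $1/2$.
\end{remark}

\begin{remark}
Let $K=\R^n$, with $d$ even and $n$ odd. Then $H(-x)=H(x)$ and the antipodal map of the sphere has degree $-1$, so $H$ has topological degree zero. Thus the degree of the leading term does not account for Theorem \ref{thm:cont}.

In this case the order of the derivative in \eqref{close} cannot be lowered. By Hopf's theorem, there is a smooth map $G$ without zeros which equals $H$ outside the unit ball. The maps $t^dG(x/t)$ have no zeros, and they converge to $H$ as $t\downarrow0$, uniformly together with all derivatives of order less than $d$. For the removal of zeros of index zero by perturbations of a given regularity, see \cite{ST} and \cite[Question 4.3]{CL}.
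\end{remark}

\begin{remark}
The bound on $k$ is used in Lemmas \ref{lem:overlap} and \ref{lem:T}. We do not know whether Theorem \ref{thm:cont} holds when $k$ is proportional to $n$, and in particular when $K=\R^n_+$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AADL} Armentano, D., Aza\"{\i}s, J.-M., Dalmao, F., Le\'on, J.R.: Central limit theorem for the number of real roots of Kostlan Shub Smale random polynomial systems. Amer. J. Math. \textbf{143} (2021)

\bibitem{BLNH} Bandeira, A.S., Lucca, K., Nizi\'c-Nikolac, P., van Handel, R.: Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468

\bibitem{BG} Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR-Izv. \textbf{7}, 345--356 (1973)

\bibitem{CL} Coffman, A., Lebl, J.: Removing isolated zeroes by homotopy. arXiv:1712.01787

\bibitem{CPS} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

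\bibitem{Gowda} Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. \textbf{13}, 227--241 (2017). arXiv:1609.05267

\bibitem{GoSo} Gowda, M.S., Sossa, D.: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. Math. Program. \textbf{177}, 149--171 (2019)

\bibitem{HP} Haagerup, U., Pisier, G.: Bounded linear operators between $C^*$-algebras. Duke Math. J. \textbf{71}, 889--925 (1993)

\bibitem{Hieu} Hieu, V.T.: Solution maps of polynomial variational inequalities. arXiv:1807.00321

\bibitem{Janson} Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997)

\bibitem{PN} Pham, T.-S., Nguyen, C.H.: Complementary problems with polynomial data. arXiv:1908.00332

\bibitem{Pink} Pinkham, H.C.: Deformations of algebraic varieties with $G_m$ action. Ast\'erisque \textbf{20} (1974)

\bibitem{ShSm} Shub, M., Smale, S.: Complexity of Bezout's theorem II: volumes and probabilities. In: Computational Algebraic Geometry, Progr. Math. 109, pp. 267--285. Birkh\"auser, Boston (1993)

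\bibitem{ST} Simon, C.P., Titus, C.J.: Removing index-zero singularities with $C^1$-small perturbations. In: Dynamical Systems, Warwick 1974, Lecture Notes in Math. 468, pp. 278--286. Springer, Berlin (1975)

\bibitem{Subag} Subag, E.: Concentration for the zero set of large random polynomial systems. arXiv:2303.11924

\end{thebibliography}

\end{document}
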